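\documentclass[11pt]{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{notation}{Notation}
\newtheorem{remark}{Remark}

\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ut}{\underline{t}}

\title{A short proof of the mean field limit for\\ coalition building under external pressure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider Kolokoltsov's model of small players whose coalitions merge and split at
rates controlled by a principal. A theorem of Cecchin and Kolokoltsov says that the optimal
value of this Markov decision problem converges to that of a deterministic control problem
in $\ell^1$. We give a short, self-contained proof, based on one variance estimate and one
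pathwise application of Gronwall's lemma. It needs only Lipschitz rates, and it imposes no
relation between the time step and the number of players.
\end{abstract}

\section{Introduction}

This paper is about the optimal control of a large population of small players who are
grouped in coalitions. The coalitions merge and split at random, and a major player, the
principal, influences the rates through a parameter that she revises at intervals of length
$\tau$. Our purpose is to identify the limit of her optimal reward by as elementary an
argument as possible.

The model is due to Kolokoltsov \cite{K}; see also \cite[Sect.~4.4]{KM}. Its state is the
sequence $x_k=hn_k$, where $n_k$ counts the coalitions of size $k$ and $h$ is a small scaling
parameter. Without control it is a coagulation-fragmentation process of Marcus-Lushnikov
type. For the convergence of coagulation processes to Smoluchowski's equation see
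\cite{N,CF}, and for optimal control at the level of the deterministic equation see \cite{S}.

In \cite{K} the generators are compared, and the limit obtained is a control problem with
discrete decision times. Cecchin and Kolokoltsov \cite[Theorem~1]{CK} let $\tau$ vanish
together with $h$ and obtain a control problem in continuous time. Theirs is the only proof
of this theorem that we know. It regards the chain, observed at the decision times, as a
discrete time process, and appeals to five theorems of Gast, Gaujal and Le Boudec \cite{GGL}.
The hypotheses of those theorems concern the displacement over one time step, which is not
explicit. They are checked by a second order expansion of the semigroup, a Markovian coupling
of two copies of the chain, and moment bounds for the number of jumps.

All these steps can be dropped by staying in continuous time, where the drift is explicit.
One difficulty is left. The drift is Lipschitz in $\ell^1$ but in general not in $\ell^2$,
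whereas variances naturally control the noise in $\ell^2$. Passing from $\ell^2$ to $\ell^1$
in dimension of order $1/h$ costs a factor $h^{-1/2}$, which cancels the smallness of the
noise. We therefore give the variance of the $k$-th coordinate the weight $k$. The weighted
sum is still $O(h)$, because the number of players is conserved, and the passage to $\ell^1$
now costs only the square root of a harmonic sum.

The tools are classical. Combining a martingale estimate with Gronwall's lemma is Kurtz's
method \cite{Ku}, surveyed by Darling and Norris \cite{DN}. Zhang, Hartmann and von Kleist
\cite{ZHK} apply it to control problems in finite dimension with fixed decision times. Other
approaches for finitely many types are in \cite{C,BH}. From \cite{GGL} we take the idea, also
used in \cite{CK}, of running the limiting equation with the actions realized along a path of
the chain, and the chain with a sampled control of the limit. For uncontrolled populations with
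countably many types, Barbour and Luczak \cite{BL1,BL2} derive $\ell^1$ error bounds from
moment bounds. The order $\sqrt{h\log(1/h)}$ found below already appears in
\cite[Lemma~4.3]{BL1}, for a system of independent particles.

\subsection*{Contribution and structure of the paper}

We prove the main theorem of \cite{CK}, and its corollary on asymptotically optimal policies,
without using any result of \cite{CK} or \cite{GGL}. The only facts about stochastic processes
that we quote are Dynkin's formula for a finite chain, with its variance, and Doob's inequality.
Our hypotheses are weaker than those of \cite{CK}. In particular they allow the natural scaling,
in which the number of players is of order $1/h$; the conditions of \cite{CK} exclude it
(Remark~\ref{rem:scaling}).

Section~2 sets up the two control problems, shows that the limiting equation is well posed and
lists the assumptions. Section~3 states the results and the two lemmas behind them. These are
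proved in Section~4.

\section{Model and assumptions}

\subsection{The space $S$}

Throughout, $\|\cdot\|$ is the norm of $\ell^1$ and $(e_k)_{k\geq1}$ is its standard basis. We fix
a horizon $T>0$, a compact metric space $E$ of actions, and $R>0$. The state space, called
$B_+(L,R]$ in \cite{CK}, is
\[
S:=\Big\{x\in\ell^1:\ x_k\geq0 \text{ for all } k,\quad \sum_k kx_k\leq R\Big\}.
\]
It is convex and closed, and $\|x\|\leq R$ on $S$. For $x,y\in S$ and $m\geq1$ we have
$\|x-y\|\leq\sum_{k\leq m}|x_k-y_k|+2R/m$. So convergence in $S$ has the same meaning in $\ell^1$,
in $\ell^2$ and coordinatewise.

\subsection{System of small players}

We are given nonnegative functions $C_{ij}$ ($i,j\geq1$) and $F_{kj}$ ($1\leq j<k$) on $S\times E$.
The first governs the merging of coalitions of sizes $i$ and $j$, and the second the splitting of a
coalition of size $k$ into sizes $j$ and $k-j$. For $i,j\geq1$ put
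\[
z_{ij}:=e_{i+j}-e_i-e_j,\qquad
p_{ij}(x,b):=C_{ij}(x,b)\,x_ix_j,\qquad
q_{ij}(x,b):=F_{i+j,j}(x,b)\,x_{i+j}.
\]
The vectors $z_{ij}$ satisfy, also when $i=j$,
\be
\|z_{ij}\|=3,\qquad \sum_k k\,(z_{ij})_k=0,\qquad \sum_k k\,(z_{ij})_k^2\leq3(i+j).
\label{z}
\ee

For $0<h\leq R$ let $S(h)$ be the finite set of points of $S$ whose coordinates are integer multiples
of $h$. Under the action $b$, the system of small players is the Markov chain on $S(h)$ which has,
for each ordered pair $(i,j)$, the transitions
\[
x\to x+hz_{ij}\ \text{ at rate }\ h^{-1}p^h_{ij}(x,b),\qquad
x\to x-hz_{ij}\ \text{ at rate }\ h^{-1}q_{ij}(x,b).
\]
Here $p^h_{ij}(x,b):=C_{ij}(x,b)\,x_i(x_j-h\delta_{ij})$. The number of players
$N=h^{-1}\sum_kkx_k\leq R/h$ is conserved.

The term $h\delta_{ij}$ prevents a coalition from merging with itself. It is omitted in the generator
displayed in \cite{CK}. One may instead keep the rates $p_{ij}$ and delete only the impossible
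transitions, those with $i=j$ and $x_i=h$. Our proof covers both conventions, since it uses only that
the chain stays in $S(h)$ and that
\be
0\leq p_{ij}-p^h_{ij}\leq h\,\delta_{ij}\,C_{ii}\,x_i .
\label{diag}
\ee

\subsection{Limiting system}

The mean field limit is Smoluchowski's equation $\dot x=f(x,b)$, with
\be
f(x,b):=\sum_{i,j}\big(p_{ij}(x,b)-q_{ij}(x,b)\big)\,z_{ij}.
\label{f}
\ee
Under the usual symmetries $C_{ij}=C_{ji}$ and $F_{kj}=F_{k,k-j}$, which we shall not need, this is the
vector field of \cite{CK}:
\[
f_k=\sum_{j<k}C_{j,k-j}x_jx_{k-j}-2\sum_jC_{kj}x_kx_j+2\sum_{j>k}F_{jk}x_j-\sum_{j<k}F_{kj}x_k .
\]

\subsection{Controlled systems}

The principal has a running reward $B:S\times E\to\mathbb{R}$ and a final reward $V_0:S\to\mathbb{R}$.
She acts at the multiples of a time step $\tau=\tau(h)>0$. We write $n:=\lfloor T/\tau\rfloor$ and
$\ut:=\tau\lfloor t/\tau\rfloor$.

\begin{notation}
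A \emph{policy} $\pi$ is a sequence of maps $\pi_m:S(h)\to E$, $0\leq m\leq n$. The controlled process
$X^h_\pi$ starts from $x\in S(h)$, and during $[m\tau,(m+1)\tau)$ it evolves as the above chain under the action
\[
A(t):=\pi_m\big(X^h_\pi(m\tau)\big).
\]
Its total reward, its value and the optimal value are
\[
J:=\sum_{m=0}^{n-1}\tau B\big(X^h_\pi(m\tau),A(m\tau)\big)+V_0\big(X^h_\pi(n\tau)\big),\qquad
V^h_\pi(x):=\EE J,\qquad V^h(x):=\sup_\pi V^h_\pi(x).
\]
The last rule $\pi_n$ does not affect $J$. It only serves to define the process up to time $T$.
\end{notation}

\begin{notation}
An \emph{action function} is a map $\alpha:[0,T]\to E$ that is piecewise Lipschitz, with finitely many pieces.
For $x_0\in S$, we denote by $X(\cdot,x_0,\alpha)$ the continuous $S$-valued solution of
\be
Y(t)=x_0+\int_0^tf(Y(s),\alpha(s))\,ds .
\label{ode}
\ee
The corresponding value and the optimal value are
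\[
v_\alpha(x_0):=\int_0^TB(Y(t),\alpha(t))\,dt+V_0(Y(T)),\qquad v(x_0):=\sup_\alpha v_\alpha(x_0).
\]
\end{notation}

Controls can be passed in both directions. Every realization of $A$ is a step function, hence an action
function. Every action function $\alpha$ defines the policy $\pi_m\equiv\alpha(m\tau)$, for which
$A(t)=\alpha(\ut)$. We write $X^h_\alpha$ and $V^h_\alpha$ for the process and the value of this policy.

\subsection{Stability of $S$}

We suppose that the rates are continuous in $b$, and that there are positive constants $C,F,C',F'$ such that,
for all indices, all $x,y\in S$ and all $b\in E$,
\be
\begin{aligned}
C_{ij}(x,b)&\leq C, &\qquad |C_{ij}(x,b)-C_{ij}(y,b)|&\leq C'\|x-y\|,\\
\sum_{j<k}F_{kj}(x,b)&\leq F, &\qquad \sum_{j<k}|F_{kj}(x,b)-F_{kj}(y,b)|&\leq F'\|x-y\|.
\end{aligned}
\label{rates}
\ee
Set $\lambda:=2CR+F$ and $K:=3(C'R^2+F'R+\lambda)$. On $S\times E$ we then have
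\be
\sum_{i,j}(i+j)(p_{ij}+q_{ij})\leq 2C\|x\|\sum_iix_i+F\sum_kkx_k\leq\lambda R .
\label{flux}
\ee

\begin{lemma}\label{lem:ode}
The function $f:S\times E\to\ell^1$ is $K$-Lipschitz in $x$, continuous in $b$, and bounded by $KR$.
For every $x_0\in S$ and every action function, \eqref{ode} has a unique solution in $\mathcal C([0,T],S)$.
\end{lemma}

\begin{proof}
By \eqref{rates},
\begin{align*}
|p_{ij}(x,b)-p_{ij}(y,b)|&\leq C'\|x-y\|x_ix_j+C|x_i-y_i|x_j+Cy_i|x_j-y_j|,\\
\sum_{i+j=k}|q_{ij}(x,b)-q_{ij}(y,b)|&\leq F'\|x-y\|x_k+F|x_k-y_k| .
\end{align*}
Summing and using $\|z_{ij}\|=3$ gives the Lipschitz constant $K$. As $f(0,b)=0$, it follows that
$\|f\|\leq KR$. Continuity in $b$ holds by dominated convergence, since $p_{ij}\leq Cx_ix_j$ and
$\sum_{i+j=k}q_{ij}\leq Fx_k$.

To solve the equation inside $S$ we use the classical device of adding a multiple of the identity.
The negative terms in the $k$-th coordinate of \eqref{f} have total size
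$\sum_jp_{kj}+\sum_ip_{ik}+\sum_{i+j=k}q_{ij}\leq\lambda x_k$. Also $\sum_kkf_k=0$ by \eqref{z}, the
interchange of sums being justified by \eqref{flux}. Hence $\Phi(x,b):=x+f(x,b)/\lambda$ belongs to $S$.
By variation of constants, \eqref{ode} is equivalent to
\[
Y(t)=e^{-\lambda t}x_0+\int_0^t\lambda e^{-\lambda(t-s)}\,\Phi(Y(s),\alpha(s))\,ds .
\]
The right hand side is an average of points of $S$, so it defines a map of the complete space
$\mathcal C([0,T],S)$ into itself. Its $m$-th iterate has Lipschitz constant at most $((\lambda+K)T)^m/m!$,
which is less than $1$ for large $m$. So there is exactly one fixed point.
\end{proof}

\subsection{Assumptions in the model}

The complete list of hypotheses is the following.
\begin{itemize}
\item \textbf{(G1)} The rates are nonnegative, continuous in $b$, and satisfy \eqref{rates}.
\item \textbf{(G2)} $B$ is bounded and continuous in $b$, and the functions $B(\cdot,b)$ and $V_0$ are
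Lipschitz on $S$ with a common constant $K_B$.
\item \textbf{(G3)} $\tau(h)\to0$ as $h\to0$.
\end{itemize}

They hold in the setting of \cite{CK}. The rates there are Lipschitz in $b$, and \cite[Sect.~2.5]{CK}
takes as finite the uniform bounds $C,F$ on the rates and $C(1),F(1)$ on their first derivatives.
Integration along segments of $S$ gives \eqref{rates} with $C'=C(1)$ and $F'=F(1)$. The rewards there are
continuous, bounded and Lipschitz for the $\ell^2$-norm, hence for the larger $\ell^1$-norm. Finally, (G3) is
part of hypothesis (H4) of \cite{CK}. We do not use second derivatives, nor the conditions
$\tau\sqrt N\to0$, $\tau N^2\to0$ and $hN^2\to0$ in (H4) and (H6) of that paper.

\begin{remark}\label{rem:scaling}
Dropping the last condition matters. If $hN^2\to0$, then $\|X^h_\pi(t)\|\leq hN\to0$, so the only possible
limiting state is $x_0=0$ and the limiting path is identically zero. In that case
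$v(0)=T\sup_bB(0,b)+V_0(0)$, and (G2) gives
\[
|V^h(x(h))-v(0)|\leq K_B(T+1)hN+\tau\|B\|_\infty
\]
for any initial state $x(h)$ with $N$ players, whatever the rates are. We make no use of this degeneracy:
the results below hold for every $x_0\in S$.
\end{remark}

\section{Mean field convergence}

\subsection{Main results}

In the next three statements the initial states $x(h)\in S(h)$ may be random. The first statement contains
Theorem~1 of \cite{CK}.

\begin{theorem}\label{thm:main}
Assume (G1)--(G3). If $x(h)\to x_0$ as $h\to0$, almost surely or in probability, then
\[
V^h(x(h))\to v(x_0)
\]
in the same sense.
\end{theorem}

The second concerns a fixed action function.

\begin{theorem}\label{thm:alpha}
Under the hypotheses of Theorem~\ref{thm:main}, $V^h_\alpha(x(h))\to v_\alpha(x_0)$ in the same sense, for
every action function $\alpha$. If the initial states are deterministic, then also
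\[
\EE\sup_{t\leq T}\|X^h_\alpha(t)-X(t,x_0,\alpha)\|\to0 .
\]
\end{theorem}

Together they show that the principal loses nothing in the limit by sampling an optimal control of the
deterministic problem.

\begin{corollary}
Under the hypotheses of Theorem~\ref{thm:main}, if $v_{\alpha}(x_0)=v(x_0)$ then
$V^h(x(h))-V^h_{\alpha}(x(h))\to0$ in the same sense.
\end{corollary}

\begin{proof}
By Theorems~\ref{thm:main} and~\ref{thm:alpha} the difference tends to $v(x_0)-v_\alpha(x_0)$.
\end{proof}

\subsection{Auxiliary results}

Assume (G1) and (G2), and fix $h$, $\tau$, a starting point $x\in S(h)$ and a policy $\pi$. The \emph{noise} is the
amount by which the chain fails to solve the limiting equation driven by its own actions:
\be
W(t):=X^h_\pi(t)-x-\int_0^tf\big(X^h_\pi(s),A(s)\big)\,ds,\qquad W^*:=\sup_{t\leq T}\|W(t)\| .
\label{W}
\ee
The first lemma says that it is small, uniformly in $\tau$, $x$ and $\pi$.

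\begin{lemma}\label{lem:noise}
We have
\[
\EE W^*\leq\eta(h):=2\sqrt{3\lambda RT\,h\,\big(1+\log(R/h)\big)}+3CRTh .
\]
\end{lemma}

The second lemma involves no probability. It is a statement about a single realization of $(X^h_\pi,A)$, so
the action function in it may depend on that realization.

\begin{lemma}\label{lem:path}
Let $x_0\in S$, let $\alpha$ be an action function, and put $Y:=X(\cdot,x_0,\alpha)$ and
\[
\Delta:=\int_0^T\Big(\big\|f(Y(t),A(t))-f(Y(t),\alpha(t))\big\|+\big|B(Y(t),A(t))-B(Y(t),\alpha(t))\big|\Big)\,dt .
\]
Then, with a constant $c$ that depends only on $K,K_B,R,T$ and $\|B\|_\infty$,
\[
\sup_{t\leq T}\|X^h_\pi(t)-Y(t)\|+|J-v_\alpha(x_0)|\leq c\,\big(\|x-x_0\|+W^*+\tau+\Delta\big).
\]
\end{lemma}

\begin{remark}
The argument cannot be run in $\ell^2$, because $f$ need not be Lipschitz for that norm, contrary to what is
asserted in \cite[Sect.~4.1]{CK}. If $C_{ij}=1$ and $F_{kj}=0$, then $f_1(x)=-2x_1\sum_jx_j$. Take
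$x=\frac R2e_1$ and $y=x+\varepsilon(e_2+\dots+e_{m+1})$, with $\varepsilon>0$ so small that $y\in S$. Then
$|f_1(y)-f_1(x)|=R\sqrt m\,\|y-x\|_{\ell^2}$, and $m$ is arbitrary.
\end{remark}

\section{Proofs of convergence}

\subsection{Bound for the noise}

We recall Dynkin's formula and its variance; see for instance \cite[Sect.~8]{DN}. If $Z$ is a Markov chain on a
finite set with jump rates $Q(x,y)$, and $G$ is a real function on that set, then
\[
M_G(t):=G(Z_t)-G(Z_0)-\int_0^t\sum_yQ(Z_s,y)\big(G(y)-G(Z_s)\big)\,ds
\]
is a martingale, and
\[
\EE M_G(t)^2=\EE\int_0^t\sum_yQ(Z_s,y)\big(G(y)-G(Z_s)\big)^2ds .
\]
Given the past up to a decision time, $X^h_\pi$ is such a chain until the next one. Martingale increments over
disjoint intervals are orthogonal. So both statements hold for $X^h_\pi$ on $[0,T]$, with the rates evaluated at
the action $A(s)$.

\begin{proof}[Proof of Lemma~\ref{lem:noise}]
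Let $f^h$ be given by \eqref{f} with $p^h_{ij}$ in place of $p_{ij}$, and let $M$ be given by \eqref{W} with $f^h$ in
place of $f$. By \eqref{diag} we have $\|f^h-f\|\leq3CRh$, hence $\|W(t)-M(t)\|\leq3CRTh$.

The coordinate $M_k$ is the martingale associated with $G(x)=x_k$. It vanishes for $k>R/h$, because this
function $G$ is then zero on $S(h)$. By the variance formula, \eqref{z}, \eqref{diag} and \eqref{flux},
\[
\sum_kk\,\EE M_k(T)^2
=h\,\EE\int_0^T\sum_{i,j}(p^h_{ij}+q_{ij})\big(X^h_\pi(s),A(s)\big)\sum_kk\,(z_{ij})_k^2\,ds
\leq3\lambda RTh .
\]
Doob's inequality $\EE\sup_{t\leq T}M_k(t)^2\leq4\,\EE M_k(T)^2$ and the Cauchy-Schwarz inequality now give
\[
\EE\sup_{t\leq T}\|M(t)\|\leq2\sum_{k\leq R/h}\big(\EE M_k(T)^2\big)^{1/2}
\leq2\Big(\sum_{k\leq R/h}\frac1k\Big)^{1/2}\big(3\lambda RTh\big)^{1/2}.
\]
The harmonic sum is at most $1+\log(R/h)$.
\end{proof}

\subsection{Pathwise comparison}

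\begin{proof}[Proof of Lemma~\ref{lem:path}]
Subtract \eqref{ode} from \eqref{W}, and add and subtract $f(Y(s),A(s))$ under the integral. By Lemma~\ref{lem:ode},
\[
\|X^h_\pi(t)-Y(t)\|\leq\|x-x_0\|+W^*+\Delta+K\int_0^t\|X^h_\pi(s)-Y(s)\|\,ds .
\]
Gronwall's lemma yields
\[
\sup_{t\leq T}\|X^h_\pi(t)-Y(t)\|\leq\rho:=e^{KT}\big(\|x-x_0\|+W^*+\Delta\big).
\]
Since $\|f\|\leq KR$, we deduce that $\|X^h_\pi(\ut)-Y(t)\|\leq\rho+KR\tau$ for all $t\leq T$. Now write
\[
J=\int_0^{n\tau}B\big(X^h_\pi(\ut),A(t)\big)\,dt+V_0\big(X^h_\pi(\underline T)\big).
\]
Replace in turn $X^h_\pi(\ut)$ by $Y(t)$ (also at $t=T$), then $A$ by $\alpha$, and then the upper limit $n\tau$ by $T$.
This turns $J$ into $v_\alpha(x_0)$, and adding the three errors gives
\[
|J-v_\alpha(x_0)|\leq K_B(T+1)(\rho+KR\tau)+\Delta+\tau\|B\|_\infty .\qedhere
\]
\end{proof}

\subsection{Convergence of the values}

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:alpha}]
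Suppose first that the $x(h)$ are deterministic, so that
\[
\varepsilon(h):=c\,\big(\|x(h)-x_0\|+\eta(h)+\tau(h)\big)\to0 .
\]

\emph{Upper bound.} Let $\pi$ be any policy. For each realization apply Lemma~\ref{lem:path} with $\alpha=A$.
Then $\Delta=0$ and $v_A(x_0)\leq v(x_0)$, so
\[
J\leq v(x_0)+c\,\big(\|x(h)-x_0\|+W^*+\tau\big).
\]
Take expectations, use Lemma~\ref{lem:noise}, and take the supremum over $\pi$. This gives
$V^h(x(h))\leq v(x_0)+\varepsilon(h)$.

\emph{Lower bound.} Fix an action function $\alpha$ and use the policy that it defines. Now $A(t)=\alpha(\ut)$, so
$\Delta$ is deterministic, and $Y$ does not depend on $h$. As $h\to0$ we have $\alpha(\ut)\to\alpha(t)$ for all but
finitely many $t$. Since $f$ and $B$ are bounded and continuous in $b$, dominated convergence gives $\Delta\to0$.
By Lemmas~\ref{lem:noise} and~\ref{lem:path},
\[
\EE\sup_{t\leq T}\|X^h_\alpha(t)-Y(t)\|+\big|V^h_\alpha(x(h))-v_\alpha(x_0)\big|\leq\varepsilon(h)+c\Delta\to0,
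\]
which is Theorem~\ref{thm:alpha}. As $V^h\geq V^h_\alpha$, we obtain $\liminf_{h\to0}V^h(x(h))\geq v_\alpha(x_0)$.
The supremum over $\alpha$, together with the upper bound, gives Theorem~\ref{thm:main}.

\emph{Random initial states.} The functions $V^h$ and $V^h_\alpha$ are deterministic. If $x(h)\to x_0$ almost surely,
apply the deterministic case to each outcome for which the convergence holds. If $x(h)\to x_0$ in probability,
every sequence $h_m\to0$ has a subsequence along which $x(h)$ converges almost surely. The values converge almost
surely along that subsequence, and this implies their convergence in probability.
\end{proof}

\end{document}
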